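# Worst-Case Convergence Rate of Parallel-Beam SART: Exponentially Slow on Every Convex Region Except the Ellipse

Claude

*Autonomous unpublished manuscript*

## Abstract

The simultaneous algebraic reconstruction technique (SART) is known to converge to a weighted least squares solution. This paper determines how its worst-case speed depends on the number $n$ of views. We use the parallel-beam model in which the image is a square integrable function on a bounded convex plane region and every ray of each view is measured. On an ellipse with suitable angles, order $n$ iterations halve the error, as follows from classical work on the disc. We prove that on every other convex region at least $e^{cn}$ iterations are needed for large $n$, however the angles are chosen. At least $cn^2$ independent modes are this slow, and the limit amplifies some data errors exponentially. Equally spaced angles never need more than $e^{Cn}$ iterations. For equally spaced angles and a $C^2$ boundary of positive curvature, we also find the asymptotic number of slow modes. It is determined by the total mass of the SART ray weights.

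## 1 Introduction

An iterative method in computed tomography (CT) can be run only for a limited time and only on inexact data. A convergence theorem therefore raises two further questions: how many iterations are needed, and how sensitive is the limit to the data?

Andersen and Kak [1] introduced the SART in 1984. Jiang and Wang [2] proved that its simultaneous form converges to a weighted least squares solution when the system matrix is nonnegative. Censor and Elfving [3] gave another proof. Both questions then reduce to one number, the bottom $\gamma$ of the nonzero spectrum of the normalized system. Halving the error takes about $1/\gamma$ iterations in the worst case, and data errors are amplified by up to $\gamma^{-1/2}$. The convergence theorems do not estimate $\gamma$.

The classical setting for such estimates is the Radon transform with $n$ complete parallel views [4]. On a disc it can be diagonalized, as was done by Logan and Shepp [5] and by Hamaker and Solmon [6]. Equally spaced views give $\gamma=1/(2n-1)$. Exponential ill-conditioning is known when a range of angles is missing [7]. For other convex regions, the closed range theorems of Petersen, Smith and Solmon [8] and Boman [9] give $\gamma>0$. We know of no earlier result that determines its dependence on $n$ for these regions. With full angular coverage, one might expect them to behave like the disc.

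We prove that they do not. If a bounded convex region is not an ellipse, then $\gamma\le e^{-cn}$ for large $n$ and **every** set of $n$ angles. Equally spaced angles give $\gamma\ge e^{-Cn}$, so the exponential order is sharp. The effect can be large at moderate $n$: with 60 equally spaced views, $\gamma=1/119$ on a disc and $\gamma<10^{-27}$ on a square aligned with one of the views.

For equally spaced views and a $C^2$ boundary of positive curvature, we also show that the number of slow modes is
$$\left(\frac1{\pi^2}\iint\frac{dp\,d\theta}{L(\theta,p)}-\frac12+o(1)\right)n^2,$$
where $L$ is the length of a ray inside the region. The integrand is the weight that the SART assigns to the ray.

The main proof compares two frequencies. Oscillating data on neighbouring views can cancel almost completely under backprojection, up to a frequency set by the density of views and the ray length. Exact cancellation is possible only for polynomials of degree below $n$, whose frequency is limited by Bernstein's inequality. The Blaschke–Santaló inequality forces the first frequency to exceed the second somewhere, unless the region is an ellipse.

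The frequency picture comes from the sampling theory of the Radon transform [4, 10], and the counting of dimensions follows ideas of Landau [11]. The outcome is analogous to the instability of polynomial interpolation at wrongly distributed nodes [12].

The model is described in § 2. The lower bounds on $\gamma$ and the example of the square are in § 3. The main theorem is proved in § 4, and the slow modes are counted in § 5.

## 2 Preliminaries

We make the following assumptions.

- The region $\Omega\subset\mathbf R^2$ is nonempty, open, bounded and convex. Images belong to $L^2(\Omega)$.
- The set $\Theta$ consists of $n\ge2$ angles $\theta_j$, distinct modulo $\pi$. All line integrals are measured in each of these views.

Put $u_\theta=(\cos\theta,\sin\theta)$ and $v_\theta=(-\sin\theta,\cos\theta)$. The projection $I_\theta=\{x\cdot u_\theta:x\in\Omega\}$ is an interval $(p_-,p_+)$ of length $w(\theta)$. For $p\in I_\theta$, let $L(\theta,p)$ be the length of the chord $\Omega\cap\{x\cdot u_\theta=p\}$. It is positive and continuous, and concave in $p$. We abbreviate $u_j=u_{\theta_j}$ and $L_j=L(\theta_j,\cdot)$, and write $A_jf(p)$ for the integral of $f$ over the corresponding chord. The equally spaced set is $\Theta_n^{\rm eq}=\{\pi j/n:0\le j<n\}$.

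The system $A_jf=b_j$ has row sums $L_j(p)$ and column sums $n$. The SART is therefore
$$f^{(k+1)}(x)=f^{(k)}(x)+\frac\omega n\sum_j\frac{b_j-A_jf^{(k)}}{L_j}(x\cdot u_j),\qquad 0<\omega<2. \tag{1}$$

Let $\mathcal Y$ be the Hilbert space of tuples $g=(g_j)$ with norm
$$\|g\|^2=\frac1n\sum_j\int_{I_{\theta_j}}|g_j|^2L_j\,dp=\frac1n\sum_j\int_\Omega|g_j(x\cdot u_j)|^2dx .$$
We allow complex values, which does not change any spectrum. Define $T:L^2(\Omega)\to\mathcal Y$ and its adjoint $B$ by
$$Tf=(A_jf/L_j)_j,\qquad Bg(x)=\frac1n\sum_jg_j(x\cdot u_j).$$
For data $\bar b=(b_j/L_j)\in\mathcal Y$, formula (1) reads $f^{(k+1)}=f^{(k)}+\omega B(\bar b-Tf^{(k)})$. Up to a constant factor, $\|\bar b-Tf\|^2$ is the weighted least squares functional of [2].

We have $P:=BT=\frac1n\sum_jE_j$, where $E_j$ is the orthogonal projection that averages along the chords of view $j$. Hence $0\le P\le\mathrm{Id}$ and $P1=1$. Let $\gamma=\gamma(\Omega,\Theta)$ be the infimum of the nonzero spectrum of $P$. Let $N(\tau)$ be the dimension, possibly infinite, of the spectral subspace of $P$ for $(0,\tau]$. Both are unchanged when an invertible affine map is applied to the region and the rays together, because such maps preserve averages along chords.

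The operators $BT$ and $TB$ are unitarily equivalent on the orthogonal complements of their kernels. Thus
$$\gamma=\inf_{g\notin\ker B}\frac{\|Bg\|^2}{\operatorname{dist}(g,\ker B)^2}, \tag{2}$$
and $N(\tau)$ can be computed from $TB$.

The range of $B$ is closed for every bounded plane region with Lipschitz boundary [8, 9], so $\gamma>0$. By the spectral theorem, (1) converges to $f^{(\infty)}=\Pi_{\ker T}f^{(0)}+T^\dagger\bar b$, where $\Pi$ denotes an orthogonal projection and $T^\dagger$ is the pseudoinverse. Moreover,
$$\sup_{f^{(0)}}\frac{\|f^{(k)}-f^{(\infty)}\|}{\|f^{(0)}-f^{(\infty)}\|}=\max\{|1-\omega\gamma|,|1-\omega|\}^k,\qquad\|T^\dagger\|=\gamma^{-1/2}. \tag{3}$$

The positive constants $c,C$ may change from line to line. They may depend on $\Omega$ and on fixed auxiliary parameters, but not on $n$. A quantity is *negligible* if it is $O(e^{-cn})$. We write $|z|$ for the Euclidean norm of a coefficient array, and $\hat h(\xi)=\int h(y)e^{-i\xi\cdot y}dy$.

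## 3 Properties of the SART

The first two propositions are classical in substance [5, 6]. We include the short proofs.

**Proposition 3.1.** *The space $\ker B$ has dimension $n(n-1)/2$ and consists of tuples of polynomials of degree at most $n-2$. Also, $\gamma\le1/n$.*

*Proof.* If $Bg=0$, apply $\prod_{l\ne j}(v_{\theta_l}\cdot\nabla)$ in the sense of distributions. This gives $g_j^{(n-1)}=0$. For $0\le d\le n-2$, the $n$ functions $(x\cdot u_j)^d$ span the $(d+1)$-dimensional space of homogeneous polynomials of degree $d$. They therefore satisfy $n-d-1$ independent relations. Summing over $d$ gives the dimension.

Since $\ker B$ is finite-dimensional, some nonzero $g\perp\ker B$ is supported in a single view. It satisfies $\|Bg\|^2=\|g\|^2/n$. □

**Proposition 3.2.** *For a disc $D$, we have $\gamma(D,\Theta_n^{\rm eq})=1/(2n-1)$.*

*Proof.* On the unit disc, the Chebyshev polynomials of the second kind satisfy [5, 6]
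$$\frac1\pi\int_DU_{k-1}(x\cdot u_\theta)\,U_{k'-1}(x\cdot u_{\theta'})\,dx=\frac{\delta_{kk'}}k\sum_{l=0}^{k-1}e^{i(k-1-2l)(\theta-\theta')}.$$
Hence $TB$ splits into $n\times n$ blocks indexed by $k\ge1$. The $k$th block is $1/k$ times the sum, over $0\le l<k$, of the projections onto the vectors $(e^{i(k-1-2l)\theta_j})_j$.

Two such vectors coincide if their indices $l$ agree modulo $n$, and are orthogonal otherwise. The eigenvalues of the block are thus $\lfloor k/n\rfloor/k$ and $\lceil k/n\rceil/k$. The least nonzero value is $1/(2n-1)$, attained at $k=2n-1$. □

Applying (2) to a disc inside $\Omega$ gives a local estimate.

**Corollary 3.3.** *Let $\Theta=\Theta_n^{\rm eq}$, let $D\subset\Omega$ be a disc, and let $g\in\mathcal Y$. There is $q\in\ker B$ such that*
$$\sum_j\int_D|(g_j-q_j)(x\cdot u_j)|^2dx\le2n^2\int_D|Bg|^2dx. \tag{4}$$

**Proposition 3.4.** *For every $\Omega$, we have $\gamma(\Omega,\Theta_n^{\rm eq})\ge e^{-Cn}$.*

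*Proof.* Choose the origin and radii so that $D(0,r)\subset\Omega\subset D(0,R)$. After subtracting an element of $\ker B$ from $g$, we may assume that (4) holds on $D(0,r)$ with $q=0$. By (2) and symmetry, it suffices to prove, for each $j$, that
$$\int_0^{p_+}|g_j|^2L_j\,dp\le e^{Cn}\|Bg\|^2. \tag{5}$$

Put $\lambda=1-r/(8R)$. For $k\ge0$, define
$$p_k=(1-\lambda^k)p_+,\qquad r_k=\lambda^kr,\qquad J_k=[p_k-r_k/4,\;p_k+r_k/4].$$
The intervals $J_k$ cover $[0,p_+)$, and the left half of $J_{k+1}$ lies in $J_k$. The strips $S_k=\{x\in\Omega:|x\cdot u_j-p_k|<r_k/2\}$ have bounded overlap. By concavity, $L_j(p)/(p-p_-)$ is nonincreasing and $L_j(p)/(p_+-p)$ is nondecreasing. It follows that
$$L_j\le CL_j(p_k)\quad\text{on }J_l\text{ for all }l\ge k. \tag{6}$$

Take $z\in\overline\Omega$ with $z\cdot u_j=p_+$. The disc $D((1-\lambda^k)z,r_k)$ lies in $\Omega$ and is centred on the chord at $p_k$. Taking midpoints between this disc and the chord, we find at least $L_j(p_k)/(2r_k)$ disjoint discs of radius $r_k/2$ in $S_k$, all centred on the chord. Their chords over $J_k$ have length at least $r_k/2$.

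Apply (4) to the one on which $\int|Bg|^2$ is least. We obtain a polynomial $Q_k$ of degree less than $n$ with
$$L_j(p_k)\int_{J_k}|g_j-Q_k|^2dp\le\varepsilon_k^2:=8n^2\int_{S_k}|Bg|^2dx.$$
Set $Q_{-1}=0$ and $\varepsilon_{-1}=n\|Bg\|$, so that $\sum_{k\ge-1}\varepsilon_k^2\le Cn^2\|Bg\|^2$. The integral of $L_j(p_k)|Q_k-Q_{k-1}|^2$ over the left half of $J_k$ is at most $C(\varepsilon_k+\varepsilon_{k-1})^2$. For $k=0$ this uses the normalization of $g$.

A polynomial $Q$ of degree less than $n$ satisfies
$$\max_{J'}|Q|^2\le e^{Cn}|J|^{-1}\int_J|Q|^2$$
whenever $J\subset J'$ are intervals of comparable length. This follows by expansion in Legendre polynomials. All $J_l$ with $l\ge k$ lie within $C\lambda^k$ of $p_+$, so (6) gives
$$\int_{J_l}|Q_k-Q_{k-1}|^2L_j\,dp\le e^{Cn}\lambda^{l-k}(\varepsilon_k+\varepsilon_{k-1})^2 .$$
Therefore
$$\Big(\int_{J_l}|g_j|^2L_j\,dp\Big)^{1/2}\le C\varepsilon_l+e^{Cn}\sum_{k=0}^l\lambda^{(l-k)/2}(\varepsilon_k+\varepsilon_{k-1}).$$
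Squaring, summing over $l$ and using Young's convolution inequality proves (5). □

The square shows directly that exponential smallness can occur.

**Proposition 3.5.** *If $\Omega=(0,1)^2$ and $4$ divides $n$, then*
$$\gamma(\Omega,\Theta_n^{\rm eq})\le\frac1n\prod_{l=1}^{n/4-1}\tan^4\frac{\pi l}n .$$

*Proof.* For $0<j<n/2$, put $t_j=\cot(\pi j/n)$. Define $c_j$ by
$$\sum_j\frac{c_j}{t+t_j}=\frac1{t+1}\prod_{j\ne n/4}\frac{t-t_j}{t+t_j}.$$
Let $g_j(x\cdot u_j)=\sqrt{2\varepsilon}\,c_j(x_2+t_jx_1)^{\varepsilon-1}$ for these $j$, and $g_j=0$ otherwise. Substituting $x_2=tx_1$ and letting $\varepsilon\downarrow0$, we get
$$n^2\|Bg\|^2\to\int_0^\infty\Big(\sum_j\frac{c_j}{t+t_j}\Big)^2dt\le1,\qquad n\|g\|^2\to\sum_j\frac{c_j^2}{t_j}\ge c_{n/4}^2 .$$
Also $g\to0$ weakly, so its projection on the finite-dimensional space $\ker B$ tends to zero. The residue at $t=-1$ gives $|c_{n/4}|=\prod_{l=1}^{n/4-1}\cot^2(\pi l/n)$. Now use (2). □

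For $n=60$ the bound is about $10^{-28}$. This argument depends on a corner. The next section needs no assumption on the boundary or on the angles.

## 4 Convergence Rate of the SART

Define
$$\rho(\theta)=\frac{4|\Omega|}{\pi^2w(\theta)^2},\qquad d(\theta,p)=\sqrt{(p-p_-)(p_+-p)} .$$
We will see that slow modes appear wherever the relative density of views exceeds $\rho$.

**Lemma 4.1.** *For each $\theta$ there is $p\in I_\theta$ with $L(\theta,p)\le2\pi\rho(\theta)\,d(\theta,p)$. Moreover, $\int_0^\pi\rho\,d\theta\le1$, with equality exactly when $\Omega$ is an ellipse.*

*Proof.* Since $\int d\,dp=\pi w^2/8$, both sides of the first inequality have integral $|\Omega|$ over $I_\theta$. This proves the first claim.

The body $K=\frac12(\overline\Omega-\overline\Omega)$ has support function $w/2$, so its polar has area $|K^*|=4\int_0^\pi w^{-2}d\theta$. We use two classical inequalities [13]. The Brunn–Minkowski inequality gives $|\Omega|\le|K|$, with equality exactly when $\overline\Omega$ is a translate of $K$. The Blaschke–Santaló inequality gives $|K||K^*|\le\pi^2$, with equality exactly when $K$ is an ellipse. Since $\int_0^\pi\rho=|\Omega||K^*|/\pi^2$, the second claim follows. □

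For a compact interval $H$ of positive length, define the entire function
$$h_H(y)=\sqrt{\frac n{2\pi}}\int_He^{-n(y-s)^2/2}ds .$$
On the real line $0\le h_H\le1$, and $h_H\ge1/3$ on $H$ for large $n$. For real $y,\eta,\xi$,
$$|h_H-\mathbf 1_H|(y)\le e^{-n\operatorname{dist}(y,\partial H)^2/2},\quad|\hat h_H(\xi)|\le|H|e^{-\xi^2/(2n)},\quad|h_H(y+i\eta)|\le e^{n\eta^2/2}h_H(y). \tag{7}$$

The following lemma produces cancellation between views, without any spacing condition.

**Lemma 4.2.** *Fix a bounded interval $J$ and numbers $a>0$ and $\kappa>a|J|/\pi$. For large $n$ and any $s_1,\dots,s_m\in J$ with $m\le n$, there is a subspace $Z\subset\mathbf C^m$ of codimension at most $\kappa n$ such that*
$$\Big|\sum_jz_je^{ins_jy}\Big|\le e^{-cn}|z|\qquad(z\in Z,\ -a\le y\le a).$$
*The constant $c$ and the threshold for $n$ do not depend on the points $s_j$.*

*Proof.* Choose $a'>a$ and $\delta>0$ with $a'(|J|+2\delta)/\pi<\kappa$, and put $h=h_{[-a',a']}$. Poisson summation gives
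$$\sum_{l\in\mathbf Z}h(y+2a'l)\,e^{ins(y+2a'l)}=\frac1{2a'}\sum_{k\in\mathbf Z}\hat h\Big(\frac{\pi k}{a'}-ns\Big)e^{i\pi ky/a'} .$$
Let $|y|\le a$ and $s\in J$. By (7), the left side differs negligibly from $e^{insy}$. On the right, the terms with $\operatorname{dist}(\pi k/(a'n),J)>\delta$ have a negligible sum. At most $\kappa n$ values of $k$ remain. Define $Z$ by the equations $\sum_jz_j\hat h(\pi k/a'-ns_j)=0$ for these $k$. □

Fix an angle $\theta_*$ and write $x=pu_{\theta_*}+tv_{\theta_*}$. A *window* at $\theta_*$ is a triple $(H,t_*,\ell)$, where $H\subset I_{\theta_*}$ is a compact interval of positive length and
$$|t-t_*|<\ell/2\quad\text{on }\overline\Omega\cap\{p\in H\}. \tag{8}$$
If $p_*\in I_{\theta_*}$ and $\ell>L(\theta_*,p_*)$, every sufficiently short $H\ni p_*$ gives a window, with $t_*$ at the midpoint of the chord.

Let $\Gamma\ni\theta_*$ be a short arc. For $\theta_j\in\Gamma$, represented modulo $\pi$ by an angle near $\theta_*$, set
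$$s_j=\tan(\theta_j-\theta_*),\qquad y_j=p+s_j(t-t_*)=\frac{x\cdot u_j}{\cos(\theta_j-\theta_*)}-s_jt_* .$$
Thus $y_j$ is an affine coordinate on the detector of view $j$. Given a compact $I'\subset I_{\theta_*}$, the measure defining the norm of $g_j$ is at least $c\,dy_j$ on $\{y_j\in I'\}$, provided $\Gamma$ is short enough.

Given $\beta>0$, a *packet* is an element of $\mathcal Y$ of the form
$$g_j=h_H(y_j)\sum_\sigma z_{j\sigma}e^{in\sigma y_j}\quad(\theta_j\in\Gamma),\qquad g_j=0\quad(\theta_j\notin\Gamma). \tag{9}$$
Here the frequency $\sigma$ runs over $\frac{2\pi}{n|H|}\mathbf Z\cap[-\beta,\beta]$. The exponentials are orthogonal on $H$.

**Lemma 4.3.** *Fix a window and $\beta,\varepsilon>0$. For every sufficiently short arc $\Gamma\ni\theta_*$, there is $c>0$ such that the following holds for large $n$ and all $\Theta$. For each frequency $\sigma$ there is a subspace $Z_\sigma\subset\mathbf C^{\Theta\cap\Gamma}$ with*
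$$\operatorname{codim}Z_\sigma\le\Big(\frac{\ell|\sigma|}{2\pi}+\varepsilon\Big)n|\Gamma|, \tag{10}$$
*and every packet with $(z_{j\sigma})_j\in Z_\sigma$ for all $\sigma$ satisfies $\|Bg\|\le e^{-cn}|z|$.*

*Proof.* For small $\delta>0$, the inequality in (8) persists where $\operatorname{dist}(p,H)\le2\delta$. Take $\Gamma$ so short that $|y_j-p|\le\delta$ on $\Omega$, and that the slopes lie in an interval $J$ of length at most $(1+\delta)|\Gamma|$.

Round $|\sigma|$ up to a multiple $\bar\sigma$ of $\delta$. Obtain $Z_\sigma$ from Lemma 4.2 with
$$a=\frac{(\bar\sigma+\delta)\ell}2,\qquad\kappa=\Big(\frac{(\bar\sigma-\delta)\ell}{2\pi}+\varepsilon\Big)|\Gamma| .$$
If $\delta$ is small in terms of $\ell,\beta,\varepsilon$, then $\kappa>a|J|/\pi$. The bound (10) holds. The pairs $(a,\kappa)$ belong to a fixed finite set, so the constants are uniform in $\sigma$.

Let $x\in\Omega$. If $\operatorname{dist}(p,H)>2\delta$, every $h_H(y_j)$ is negligible. Otherwise $|t-t_*|<\ell/2$, and we write
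$$\sum_jz_{j\sigma}h_H(y_j)e^{in\sigma y_j}=\frac n{2\pi}\int\hat h_H(n\eta)\,e^{in(\sigma+\eta)p}\sum_jz_{j\sigma}e^{ins_j(\sigma+\eta)(t-t_*)}\,d\eta .$$
For $|\eta|\le\delta$, Lemma 4.2 bounds the inner sum by $e^{-cn}|z|$. The part $|\eta|>\delta$ contributes at most $e^{-cn}|z|$ by (7). Summing over the $O(n)$ frequencies gives $|Bg(x)|\le e^{-cn}|z|$. □

We must also show that suitable packets stay away from $\ker B$.

**Lemma 4.4.** *Let $p_*\in I_{\theta_*}$ and $\beta>\beta_1>1/d(\theta_*,p_*)$. There is a compact interval $I'\subset I_{\theta_*}$ with the following property. For every sufficiently short $H\ni p_*$ and large $n$, each function*
$$\phi(y)=h_H(y)\sum_{\beta_1\le\sigma\le\beta}z_\sigma e^{in\sigma y},$$
*with frequencies as in (9), and each polynomial $Q$ of degree less than $n$ satisfy $\int_{I'}|\phi-Q|^2dy\ge c|z|^2$.*

*Proof.* Choose $I'=[a,b]$, with $p_*$ in its interior, and $\beta_0$ such that
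$$\big((p_*-a)(b-p_*)\big)^{-1/2}<\beta_0<\beta_1 .$$
The Green function $G$ of $\mathbf C\setminus I'$ with pole at infinity vanishes on $I'$ and satisfies $|\nabla G(\zeta)|=|(\zeta-a)(\zeta-b)|^{-1/2}$. Bernstein's lemma [14, § 5.5] states that $|Q(\zeta)|\le e^{nG(\zeta)}\max_{I'}|Q|$.

Hence there is $0<\delta\le\beta_1-\beta_0$ such that $[p_*-2\delta,p_*+2\delta]\subset I'$ and
$$|Q(y-i\eta)|\le e^{n\beta_0\eta}\max_{I'}|Q|\qquad(|y-p_*|\le2\delta,\ 0\le\eta\le\delta).$$
Let $H\subset[p_*-\delta,p_*+\delta]$ and $\sigma\ge\beta_1$. In $\int_{I'}Qh_He^{-in\sigma y}dy$, replace the segment $[p_*-2\delta,p_*+2\delta]$ by the other three sides of the rectangle of height $\delta$ below it. By (7), the integrand at a point $y-i\eta$ of the new path is at most
$$h_H(y)\,e^{n(\eta^2/2-\delta\eta)}\max_{I'}|Q|\le e^{-n\delta^2/2}\max_{I'}|Q|$$
in modulus. Indeed, at each point either $\eta=\delta$ or $\operatorname{dist}(y,H)\ge\delta$.

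In the norm of $L^2(I')$, we have $\max_{I'}|Q|\le Cn\|Q\|$ and $\|\phi\|^2\ge|H||z|^2/9$. So $|\langle Q,\phi\rangle|\le\frac12\|Q\|\|\phi\|$ for large $n$. This gives $\|\phi-Q\|^2\ge\frac34\|\phi\|^2\ge c|z|^2$. □

**Proposition 4.5.** *Consider a sequence of angle sets with $n\to\infty$ whose measures $\frac1n\sum_j\delta_{\theta_j}$ converge weakly to $\mu$ on $\mathbf R/\pi\mathbf Z$. If $\mu\ne\rho\,d\theta$, there is $c=c(\Omega,\mu)>0$ such that $N(e^{-cn})\ge cn^2$ for all large $n$ in the sequence.*

*Proof.* The measure $\mu$ has mass one and $\int\rho\le1$, so $\mu\le\rho\,d\theta$ is impossible. Hence some half-open arc $\Gamma_0$ and some $\varepsilon>0$ satisfy $\mu(\Gamma_0)>\int_{\Gamma_0}(\rho+4\varepsilon)\,d\theta$. Bisect repeatedly, keeping a half with the same property. The arcs shrink to a point $\theta_*$. Enlarging them slightly gives arbitrarily short open arcs $\Gamma\ni\theta_*$ with
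$$\mu(\Gamma)>(\rho(\theta_*)+3\varepsilon)|\Gamma|. \tag{11}$$

By Lemma 4.1, we can choose $p_*$, then $\ell>L(\theta_*,p_*)$ and $\beta>\beta_1>1/d(\theta_*,p_*)$, so that
$$\frac{\ell\beta}{2\pi}<\rho(\theta_*)+\varepsilon .$$
Choose a window $(H,t_*,\ell)$ with $H\ni p_*$ short enough for Lemma 4.4. Then fix a sufficiently short $\Gamma$ satisfying (11).

For large $n$, this arc contains at least $(\rho(\theta_*)+3\varepsilon)n|\Gamma|$ views. By (10), $\dim Z_\sigma\ge\varepsilon n|\Gamma|$ for every frequency in $[\beta_1,\beta]$. There are at least $cn$ such frequencies. The admissible arrays $z$ supported on them therefore form a space of dimension at least $cn^2$.

By Lemma 4.3, Proposition 3.1 and Lemma 4.4, the corresponding packets satisfy
$$\|Bg\|\le e^{-cn}|z|,\qquad\operatorname{dist}(g,\ker B)^2\ge\frac cn|z|^2 .$$
Their projections on $(\ker B)^\perp$ thus form a space of dimension at least $cn^2$ on which $\|Bg\|^2\le e^{-cn}\|g\|^2$. The min–max principle completes the proof. □

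We can now prove the main theorem.

**Theorem 4.6.** *Let $\Omega$ be a bounded convex plane region.*

*(a) If $\Omega$ is an ellipse, then*
$$\frac1{2n-1}\le\sup_{|\Theta|=n}\gamma(\Omega,\Theta)\le\frac1n .$$

*(b) If $\Omega$ is not an ellipse, there are $c,C,n_0$, depending only on $\Omega$, such that for $n\ge n_0$,*
$$e^{-Cn}\le\sup_{|\Theta|=n}\gamma(\Omega,\Theta)\le e^{-cn}.$$
*Moreover, $N(e^{-cn})\ge cn^2$ for every set of $n\ge n_0$ angles.*

*(c) If $\Omega$ is not a disc, then $e^{-Cn}\le\gamma(\Omega,\Theta_n^{\rm eq})\le e^{-cn}$ for large $n$.*

*Proof.* Part (a) follows from Propositions 3.1 and 3.2 and affine invariance. The lower bounds on $\gamma$ in (b) and (c) follow from Proposition 3.4.

Suppose that the claim about $N$ in (b) fails. Then there are angle sets of sizes $n_k\to\infty$ with $N(e^{-n_k/k})<n_k^2/k$. Pass to a subsequence with a weak limit $\mu$. Lemma 4.1 gives $\int\rho<1$, so $\mu\ne\rho\,d\theta$. This contradicts Proposition 4.5 as soon as $1/k<c(\Omega,\mu)$. The upper bound on $\gamma$ follows from the bound on $N$.

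In (c), the limit measure is $d\theta/\pi$. If it equals $\rho\,d\theta$, then $\Omega$ is an ellipse of constant width, hence a disc. In every other case Proposition 4.5 applies. □

Together with (3), the theorem gives the worst-case number of iterations. The slowdown also persists under the usual modifications of the SART.

**Corollary 4.7.** *Suppose that $\Omega$ is not an ellipse, $n$ is large and $\Theta$ is arbitrary. Then $\|T^\dagger\|\ge e^{cn}$. There is also a real image $f\perp\ker T$ of norm one with the following property. Started at zero with the exact data of $f$, each method below has error at least $1/2$ at every step $k\le e^{cn}$.*

*(i) Any iteration with error $Q_k(P)f$, where $Q_k$ is a polynomial of degree at most $k$, $Q_k(0)=1$, and $|Q_k|\le1$ on $[0,1]$. This includes (1) with varying parameters in $[0,2]$.*

*(ii) The view-by-view iteration with error $\prod_{l=1}^k(\mathrm{Id}-\omega_lE_{j_l})f$, for any order of the views and any $\omega_l\in[0,2]$.*

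*Proof.* The first claim follows from (3). By Theorem 4.6, there is a real unit vector $f$ in the spectral subspace of $P$ for $(0,\tau]$, with $\tau=e^{-c'n}$.

In (i), Markov's inequality $|Q_k'|\le2k^2$ gives $\|f-Q_k(P)f\|\le2k^2\tau$.

In (ii), we have $\|E_jf\|^2\le n\langle Pf,f\rangle\le n\tau$. Every factor is a contraction, so telescoping shows that the product moves $f$ by at most $2k\sqrt{n\tau}$.

Both bounds are below $1/2$ when $k\le e^{c'n/4}$ and $n$ is large. □

## 5 Number of Slow Modes

In this section $\Theta=\Theta_n^{\rm eq}$. Define the total ray weight
$$\mathcal E(\Omega)=\int_0^\pi\!\!\int_{I_\theta}\frac{dp\,d\theta}{L(\theta,p)}\in(0,\infty].$$
Given thresholds $\tau_n\in(0,1)$, let $\mathcal N\subset\mathcal Y$ be the spectral subspace of $TB$ for $[0,\tau_n]$. By Proposition 3.1,
$$\dim\mathcal N=N(\tau_n)+n(n-1)/2. \tag{12}$$

**Proposition 5.1.** *If $\log(1/\tau_n)=o(n)$, then $\liminf n^{-2}\dim\mathcal N\ge\mathcal E(\Omega)/\pi^2$.*

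*Proof.* By Fatou's lemma, $\theta\mapsto\int dp/L(\theta,p)$ is lower semicontinuous. Let $\psi$ be a continuous function strictly below it, and let $0<\varepsilon<1/\pi$.

For each $\theta_*$, a Riemann sum provides finitely many windows $(H_k,t_k,\ell_k)$ with disjoint intervals $H_k$ and $\sum_k|H_k|/\ell_k>\psi(\theta_*)$. Every sufficiently short arc $\Gamma\ni\theta_*$ has three properties:

- The sum $\sum_k|H_k|/\ell_k$ exceeds $\psi$ on $\Gamma$.
- Lemma 4.3 applies to each window, with $\beta=2/\ell_k$.
- In each view of $\Gamma$, the detector intervals $\{y_j\in H_k\}$ of the different windows are uniformly separated from each other and from the ends of $I_{\theta_j}$.

By Cousin's lemma, $[0,\pi]$ has a finite partition into such arcs. We set the coefficients of views at the partition points equal to zero.

For one arc and one window, (10) gives
$$\dim Z_\sigma\ge\Big(\frac1\pi-\varepsilon-\frac{\ell_k|\sigma|}{2\pi}\Big)n|\Gamma|-3 .$$
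The frequencies have spacing $2\pi/(n|H_k|)$. Summing over them gives at least $(1/\pi-\varepsilon)^2n^2|\Gamma||H_k|/\ell_k-O(n)$ free coefficients.

Now add packets from all arcs and windows. Different arcs use different views. On the detector interval of one window, the cutoffs of the other windows are negligible. The sum therefore satisfies $\|g\|^2\ge c|z|^2/n$, while $\|Bg\|\le e^{-cn}|z|$. Since $\log(1/\tau_n)=o(n)$, the min–max principle gives
$$\liminf n^{-2}\dim\mathcal N\ge\Big(\frac1\pi-\varepsilon\Big)^2\int_0^\pi\psi\,d\theta .$$
Let $\varepsilon\to0$ and take the supremum over $\psi$. □

**Proposition 5.2.** *Suppose that $\partial\Omega$ is $C^2$ with positive curvature and that $\tau_n=o(n^{-2})$. Then $\limsup n^{-2}\dim\mathcal N\le\mathcal E(\Omega)/\pi^2<\infty$.*

*Proof.* We estimate the trace of $\Pi_{\mathcal N}$ in a local Fourier basis.

*Step 1: approximation by piecewise polynomials.* By Blaschke's rolling theorem [13], there are $r,R>0$ such that each boundary point is touched by a disc of radius $r$ inside $\Omega$ and by a disc of radius $R$ containing $\Omega$. Hence $L(\theta,p)$ is uniformly comparable to $\operatorname{dist}(p,\partial I_\theta)^{1/2}$. In particular, $\int dp/L$ is bounded.

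Divide each $I_{\theta_j}$ into $M$ equal pieces of length at most $r/2$, with $M$ independent of $n$ and $j$. By convexity, every open subinterval of length $2r$ is the projection of a disc in $\Omega$. So each piece has a disc in $\Omega$ whose chords over that piece have length at least $cL_j$.

Let $\mathcal Q\subset\mathcal Y$ consist of the tuples that are polynomials of degree less than $n$ on each piece. Applying (4) to each piece of each view gives $\operatorname{dist}(g,\mathcal Q)^2\le Cn^2\|Bg\|^2$. Every unit vector in $\mathcal N$ is thus within $o(1)$ of $\mathcal Q$. Consequently, for large $n$,
$$\dim\mathcal N\le\dim\mathcal Q=Mn^2,\qquad\|(\mathrm{Id}-\Pi_{\mathcal Q})\Pi_{\mathcal N}\|_{\rm HS}^2=o(n^2), \tag{13}$$
where HS denotes the Hilbert–Schmidt norm.

*Step 2: removal of edges and high frequencies.* Put $m=\lfloor\sqrt n\rfloor$. Divide the views into consecutive groups of $m$, with fewer than $m$ left over. Divide the $p$-axis into intervals of length $1/m$. This gives boxes of area $\pi/n$ in the $(\theta,p)$-plane.

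Fix a small $\delta>0$ and a large $S$. On each box contained in
$$K_\delta=\{(\theta,p):0\le\theta\le\pi,\ \operatorname{dist}(p,\mathbf R\setminus I_\theta)\ge\delta\},$$
take the functions
$$\varphi_j(p)=\sqrt{n/L_j(p)}\;e^{in(\nu\theta_j+\sigma p)},\qquad\nu\in\tfrac2m\mathbf Z\bmod2,\quad\sigma\in\tfrac{2\pi m}n\mathbf Z\cap[-S,S], \tag{14}$$
extended by zero. They form an orthonormal system of $O(n^2)$ vectors $\varphi\in\mathcal Y$. Let $\Pi'$ be the projection on their span. Since all $\nu$ are included, $\Pi'$ acts separately on each view. It truncates the local Fourier series of $g_j\sqrt{L_j}$.

On each piece $J$ of Step 1, $L_j$ is comparable to a Jacobi weight with exponents in $\{0,\frac12\}$. The orthonormal Jacobi polynomials $Q$ of degree less than $n$, multiplied by $\sqrt n$, therefore form a Riesz basis of $\mathcal Q$ with uniform constants. The classical estimate [15, § 7.32] states that $\chi=Q\sqrt{L_j}$ satisfies
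$$|\chi(p)|^2\le C\operatorname{dist}(p,\partial J)^{-1/2}.$$
So the integral of $|\chi|^2$ within $3\delta$ of $\partial J$ is at most $C\sqrt\delta$. At distance at least $\delta$ from $\partial J$, we have $|\chi|\le C_\delta$ and, by Bernstein's inequality, $|\chi'|\le C_\delta n$.

Consider a grid interval that meets the part of $J$ at distance at least $3\delta$ from $\partial J$. For large $n$, its box lies in $K_\delta$. Integration by parts and Parseval's identity bound the energy of $\chi$ at frequencies $|\sigma|>S$ on this interval by $C_\delta/(mS^2)+C_\delta/(nS)$. There are $O(m)$ such intervals.

Sum over the Riesz basis, noting that the leftover views contribute $O(mn)$. Together with (13), this gives
$$\|(\mathrm{Id}-\Pi')\Pi_{\mathcal N}\|_{\rm HS}^2\le2\|(\mathrm{Id}-\Pi')\Pi_{\mathcal Q}\|_{\rm HS}^2+o(n^2)\le\big(C\sqrt\delta+C_\delta S^{-2}+o(1)\big)n^2. \tag{15}$$

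*Step 3: visible vectors.* Fix $\varepsilon>0$ with $2\varepsilon<\min_{K_\delta}L$. Let $(\theta_*,p_*)$ denote the lower left corner of a box. Call a vector (14) *visible* if $|\sigma|\ge\varepsilon$ and $\nu\equiv-\sigma t_*\pmod2$ for some point $x_*=p_*u_{\theta_*}+t_*v_{\theta_*}$ on the chord, at distance at least $\varepsilon$ from its ends. All these points lie in a fixed compact subset of $\Omega$.

We claim that $\|\Pi_{\mathcal N}\varphi\|\to0$ uniformly over visible $\varphi$. It suffices to treat a sequence along which $\theta_*,p_*,t_*,\sigma$ converge.

Take $\Phi(\alpha,Y)$ whose Fourier transform $\hat\Phi$ in $Y$ belongs to $C_c^\infty((0,\pi)\times\mathbf R)$. Define $F$ on $\mathbf R^2$ by
$$\hat F(su_\theta)=\hat\Phi\Big(\sqrt n(\theta-\theta_*),\frac{s-n\sigma}{\sqrt n}\Big)e^{-is\,x_*\cdot u_\theta}\qquad(s\in\mathbf R,\ |\theta-\theta_*|\le\pi/2).$$
Write the frequency as $n\sigma u_{\theta_*}+\sqrt n\,\zeta$. As functions of $\zeta$, the first factors are bounded in $C_c^\infty(\mathbf R^2)$, because $|\sigma|\ge\varepsilon$. Hence
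$$|F(x)|\le C_kn\,(1+\sqrt n|x-x_*|)^{-k}\quad\text{for every }k.$$
The restriction $f=F|_\Omega$ has norm $O(\sqrt n)$. Restriction changes the line integrals by less than any power of $1/n$, uniformly in the line. Since $\int dp/L$ is bounded, the resulting change in $\mathcal Y$ tends to zero.

By the Fourier slice theorem, the line integrals of $F$ are
$$\sqrt n\,\Phi(\alpha,\sqrt n\,y)\,e^{in\sigma y},\qquad\alpha=\sqrt n(\theta-\theta_*),\quad y=p-x_*\cdot u_\theta .$$
Choose the representative $\nu=-\sigma t_*$. For bounded $\alpha$, Taylor's formula gives
$$\sqrt n\,y=\sqrt n(p-p_*)-t_*\alpha+o(1),$$
$$n\sigma y=n\sigma(p-p_*)+n\nu(\theta-\theta_*)+\tfrac12\sigma p_*\alpha^2+o(1).$$
The sum over views is a Riemann sum in $\alpha$ with step $\pi/\sqrt n$. Therefore
$$\big\|Tf-e^{-in(\nu\theta_*+\sigma p_*)}\varphi\big\|^2\longrightarrow\frac{\|\Phi-\Phi_0\|_{L^2(\mathbf R^2)}^2}{\pi L(\theta_*,p_*)},$$
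where the parameters on the right take their limit values and
$$\Phi_0(\alpha,Y)=\sqrt{L(\theta_*,p_*)}\;\mathbf 1_{[0,\pi]}(\alpha)\,\mathbf 1_{[0,1]}(Y+t_*\alpha)\,e^{-i\sigma p_*\alpha^2/2}.$$
On the other hand, $\|\Pi_{\mathcal N}Tf\|\le\sqrt{\tau_n}\,\|f\|\to0$. We may take $\Phi$ arbitrarily close to $\Phi_0$ in $L^2$, so the claim follows.

*Step 4: counting the other vectors.* Fix a box and put $\ell=L(\theta_*,p_*)-2\varepsilon$. For $|\sigma|\ge\varepsilon$, the admissible values of $-\sigma t_*$ fill an interval of length $|\sigma|\ell$. So at most $\frac m2(2-|\sigma|\ell)_++1$ values of $\nu$ fail to be visible.

Summing over $\sigma$, and including all vectors with $|\sigma|<\varepsilon$, gives at most $\frac n\pi(\ell^{-1}+\varepsilon)+O(\sqrt n)$ such vectors in the box. The boxes have area $\pi/n$, so Step 3 yields
$$\|\Pi'\Pi_{\mathcal N}\|_{\rm HS}^2=\sum_\varphi\|\Pi_{\mathcal N}\varphi\|^2\le\frac{n^2}{\pi^2}\iint_{K_\delta}\Big(\frac1{L-2\varepsilon}+\varepsilon\Big)dp\,d\theta+o(n^2). \tag{16}$$
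The left sides of (15) and (16) add up to $\dim\mathcal N$. Divide by $n^2$ and let $n\to\infty$, then $\varepsilon\to0$, then $S\to\infty$, and finally $\delta\to0$. □

Combining the two propositions with (12) proves the following.

**Theorem 5.3.** *Let $\Omega$ have a $C^2$ boundary of positive curvature, and let the views be equally spaced. If $\tau_n=o(n^{-2})$ and $\log(1/\tau_n)=o(n)$, then*
$$\lim_{n\to\infty}\frac{N(\tau_n)}{n^2}=\frac{\mathcal E(\Omega)}{\pi^2}-\frac12 .$$
*For an arbitrary bounded convex region, the right side is a lower bound for the limit inferior.*

For an ellipse with semi-axes $a$ and $b$, the limit is $(a-b)^2/(4ab)$. For a polygon, $\mathcal E=\infty$.

## 6 Discussion and Conclusion

The constant in Theorem 5.3 has a geometric meaning. Parametrize a chord by the arclength positions $s,s'$ of its ends, and let $\alpha,\alpha'\in(0,\pi)$ be the angles it makes there with the boundary. Then
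$$\mathcal E(\Omega)=\frac12\iint\frac{\sin\alpha\,\sin\alpha'}{L^2}\,ds\,ds'.$$
For smooth boundaries, this is the energy that O'Hara and Solanes [16] proved to be Möbius invariant.

The slow convergence passes to the matrix iteration of [2]. Divide $\Omega$ into pixels and each view into strips, and let the matrix entries be the areas of their intersections. The normalized SART matrix is then $\Pi_1B\Pi_2T\Pi_1$, where $\Pi_1$ and $\Pi_2$ project onto the piecewise constant images and data. As the pixel diameters and strip widths tend to zero, these self-adjoint operators converge strongly to $P$. Every spectral point of $P$ is therefore a limit of their eigenvalues. For fixed $\Theta$, every sufficiently fine discretization has a nonzero eigenvalue below $2\gamma$. We do not estimate how fine it must be, and we do not claim that the lower bounds on $\gamma$ survive discretization.

The results concern the worst case. They do not prevent a smooth image from being well approximated after a few iterations. Corollary 4.7 does not cover conjugate gradients, although the sensitivity of the least squares solution is the same however it is computed. The best constants in the exponents remain open, as do the corresponding questions for divergent beams.

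In summary, with $n$ complete parallel views of a bounded convex region and the best choice of angles, the SART halves its worst-case error in order $n$ iterations if the region is an ellipse. On every other such region the number of iterations grows exponentially with $n$.
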